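\documentclass[reprint,amsmath,amssymb,aps,physrev]{revtex4-2}
\usepackage{amsthm}
\usepackage{enumitem}
\usepackage{hyperref}

\theoremstyle{plain}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{lemma}[theorem]{Lemma}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}

\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\Var}{\operatorname{Var}}
\newcommand{\KL}{\mathrm{KL}}
\newcommand{\TV}{d_{\mathrm{TV}}}
\newcommand{\Fid}{\mathcal{F}}
\newcommand{\nat}{\nu^{\mathrm{at}}}
\newcommand{\ned}{\nu^{\mathrm{ed}}}

\begin{document}

\title{The Adiabatic Score-Error Floor Is Exponentially Hard to Reach\\ on General Annealing Paths}
\author{Claude}
\date{Autonomous unpublished manuscript}


\begin{abstract}
Halmos and Hanin propose that adiabatic sampling is limited by the ratio of the terminal score error to the square root of the Score Hamiltonian's spectral gap. We determine how far this holds when error and gap both refer to the target densities. We consider paths of Gaussian-smoothed, boundedly supported measures in $\R^d$ that start at a Gaussian and have Fisher--Rao length at most $L$, gap at least $\Delta\ge d^{-3}$, and $L^2$ score error at most $\eta\sqrt\Delta$ with $\eta<1/2$. The learned field then determines the target up to the terminal ratio, for every $L$. Yet for fixed $\eta$, fixed $L>8$, any fixed positive bound on the terminal ratio, and large $d$, every classical or quantum sampler making $e^{cd}$ score queries has worst-case fidelity at most $e^{-\eta(L-8)}$. Annealed Langevin dynamics attains $e^{-\eta L-o(1)}$ with polynomially many queries. The error accumulation in Girsanov bounds is therefore computationally unavoidable, including its leading constant. Our hard paths are general annealing paths; we make no such claim for the noising path of a diffusion model.
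\end{abstract}

\maketitle

\section{Introduction}

An annealed sampler carries a Gaussian $\rho_0$ to a target $\rho_1$ through intermediate densities $\rho_t$, using a learned approximation $S^\theta_t$ of the score $S_t=\nabla\log\rho_t$~\cite{SE}. Score matching controls the error under the target path,
\[
\epsilon(t)=\|S^\theta_t-S_t\|_{L^2(\rho_t)}.
\]
Analyses based on Girsanov's theorem charge for this error at every instant, so their bounds grow with the length of the path~\cite{Chen,GTC,CAD}.

Halmos and Hanin~\cite{HH} take a spectral view. The amplitude $\sqrt{\rho_t}$ is the ground state of the Score Hamiltonian
\[
\widehat H_t=-\nabla^2+\tfrac12\nabla\cdot S_t+\tfrac14|S_t|^2,
\]
whose gap $\Delta_t$ is the inverse Poincar\'e constant of $\rho_t$. Their Thm.~II.2 applies to general interpolating families. When $S_t^\theta=\nabla\log\rho_t^\theta$, it shows that slow annealing erases earlier errors and leaves a total variation error of at most
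\begin{equation}\label{eq:HH}
\min\left\{\frac{\|S^\theta_1-S_1\|_{L^2(\rho^\theta_1)}}{\sqrt{2\Delta_1}},\
\frac{\epsilon(1)}{\sqrt{2\Delta^\theta_1}}\right\},
\end{equation}
where $\Delta_1^\theta$ is the gap of the model. They interpret this as a fundamental limit set by the score-matching error and the gap of the data. Each entry of \eqref{eq:HH}, however, involves the model density. The natural improvement would replace \eqref{eq:HH} by $\epsilon(1)/\sqrt{\Delta_1}$, which involves only the training loss and the target.

We settle whether any sampler can achieve this on general paths. Let $\eta$ bound the ratio of error to root gap along the path, and let $L$ bound its Fisher--Rao length. Fix $\eta<1/2$ and $L>8$, and let $d$ be large. On the class of Definition~\ref{def:class} the following hold.
\begin{enumerate}[itemsep=0pt,parsep=0pt,topsep=2pt]
\item Every classical or quantum sampler making $e^{cd}$ queries has worst-case fidelity at most $e^{-\eta(L-8)}$, even when the terminal ratio is below any prescribed positive constant (Theorem~\ref{thm:lower}). This is our main result.
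\item Annealed Langevin dynamics, run at the right finite speed, has fidelity at least $e^{-\eta L-o(1)}$ (Proposition~\ref{prop:upper}).
\item With unrestricted access to the field, the improved floor is attainable for every $L$ (Theorem~\ref{thm:ident}). The obstruction in item 1 is thus purely computational.
\end{enumerate}

Several negative results precede ours. For a single score with small $L^2$ error, Cao \emph{et al.}~\cite{Cao} show that Langevin dynamics can fail, and Gu \emph{et al.}~\cite{Gu} show that the target is not even identifiable. A Gaussian start and a gapped path remove the latter obstruction, by item 3. On the noising path, the query lower bounds of~\cite{XP,Q1,Q2} are polynomial in $d$. Ohzeki~\cite{Ohz} suppresses the effect of a learned counterdiabatic term by schedule design, but keeps the Hamiltonian exact.

The closest work is that of Giapitzakis, Moitra, Risteski and Rohatgi~\cite{GMRR}. On the Ornstein--Uhlenbeck path of a target with a Poincar\'e inequality, they remove a horizon-dependent error term by an inefficient projection, and ask whether a computational--statistical gap is present. Their question concerns that particular path, and we do not resolve it. For general gapped paths we prove an exponential gap and find the optimal error on both sides of it. We know of no earlier result of this kind.

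\section{Main Results}

Annealed Langevin dynamics with total algorithmic time $T$ is the diffusion
\begin{equation}\label{eq:ALD}
dx_\tau=S^\theta_{\tau/T}(x_\tau)\,d\tau+\sqrt2\,dW_\tau,\qquad x_0\sim\rho_0 .
\end{equation}
We compare it with all other ways of using $S^\theta$, on the following class. Throughout, $0<\zeta\le\eta<1/2$ and $L>0$.

\begin{definition}\label{def:class}
An instance in $\mathcal C_d(\eta,L,\zeta)$ consists of densities $(\rho_t)_{t\in[0,1]}$ on $\R^d$, a measurable field $S^\theta_t(x)$, and a number $\Delta\ge d^{-3}$, such that:
\begin{enumerate}[label=(H\arabic*),itemsep=0pt,parsep=0pt,topsep=2pt]
\item $\rho_0=\mathcal N(0,I)$, and each $\rho_t$ is the convolution of $\mathcal N(0,I)$ with a probability measure on the centered ball of radius $d$;
\item $\Delta_t\ge\Delta$ for all $t$;
\item $t\mapsto\rho_t(x)$ is absolutely continuous, and $\|\partial_t\log\rho_t\|_{L^2(\rho_t)}\le L$ for almost all $t$;
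\item $\epsilon(t)\le\eta\sqrt\Delta$ for all $t$, and $\epsilon(1)\le\zeta\sqrt\Delta$.
\end{enumerate}
\end{definition}

Condition (H1) and the bound on $\Delta$ exclude hardness caused by roughness or slow mixing. The norm in (H3) is the Fisher--Rao speed, which also governs the adiabatic lag in~\cite{HH}.

A \emph{sampler} knows $d,\eta,L,\zeta,\Delta$, makes adaptive queries to $(t,x)\mapsto S_t^\theta(x)$, and outputs a point of $\R^d$ with law $\mu$. Computation between queries is free. Classical queries return exact values. Quantum queries act in superposition over any finite set of points and return values to any finite precision. We measure success by the fidelity of the amplitudes,
\[
\Fid(\mu,\rho_1)=\Big(\int\sqrt{d\mu\,d\rho_1}\Big)^2\ \ge\ e^{-\KL(\rho_1\|\mu)},
\]
where the inequality is Jensen's. There are two questions. What can a sampler achieve with a limited number of queries? And what does the entire field determine?

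\subsection{A Sharp Lower Bound for All Samplers}

\begin{theorem}[Score error must accumulate]\label{thm:lower}
Let $c=10^{-6}$. Fix $0<\zeta\le\eta<1/2$ and $L>8$. For all $d\ge d_0(\eta,L,\zeta)$ and every classical or quantum sampler making at most $e^{cd}$ queries, there is an instance in $\mathcal C_d(\eta,L,\zeta)$ on which
\begin{align*}
\Fid(\mu,\rho_1)&\le e^{-\eta(L-8)},\\
\TV(\mu,\rho_1)&\ge1-e^{-\eta(L-8)}.
\end{align*}
In particular $\KL(\rho_1\|\mu)\ge\eta(L-8)$. In this instance $S^\theta_t$ is the score of a smooth positive density and is $O(d^2)$-Lipschitz. The conclusion persists if queries also return spatial derivatives of $S^\theta_t$.
\end{theorem}

By the last sentence, the potential of the learned Score Hamiltonian may be queried as well. The theorem therefore covers simulation of that Hamiltonian in real or imaginary time within the query budget, as well as adaptive schedules and particle methods.

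The matching upper bound is the action bound of Guo, Tao and Chen~\cite{GTC}, with score error included as in~\cite{CAD}. We claim no novelty for it, and give a proof to fix the constant.

\begin{proposition}\label{prop:upper}
On any instance in $\mathcal C_d(\eta,L,\zeta)$, the Euler scheme for \eqref{eq:ALD} with $T=L/(\eta\Delta)$ and $K\ge T$ equal steps satisfies
\[
\sqrt{\KL(\rho_1\|\mu)}\le\sqrt{\eta L}+4d^{5/2}\,T/\sqrt K .
\]
\end{proposition}

Take $K=d^{12}$. For fixed parameters as in Theorem~\ref{thm:lower} and every query budget between $d^{12}$ and $e^{cd}$, we obtain
\begin{equation}\label{eq:minimax}
\eta(L-8)\le\inf_{\text{samplers}}\ \sup_{\mathcal C_d}\ \log\frac1{\Fid}\le\eta L+o(1)
\end{equation}
as $d\to\infty$. The same bounds hold for $\KL(\rho_1\|\mu)$. The ratio $\eta$ is paid once per unit of Fisher--Rao length, and the terminal ratio $\zeta$ does not appear.

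\subsection{The Floor with Unrestricted Access}

\begin{theorem}[The field determines the target]\label{thm:ident}
If two instances in $\mathcal C_d(\eta,L,\zeta)$, with $\eta<1/2$, share $S^\theta$ and $\Delta$, then their targets satisfy
\[
\TV(\rho_1,\rho_1')\le\sqrt2\,\zeta,\qquad\Fid(\rho_1,\rho_1')\ge1-4\zeta^2 .
\]
\end{theorem}

A sampler that sees the entire field can choose any path consistent with it and sample the endpoint, in the spirit of the projection in~\cite{GMRR}. Its error is at most $\sqrt2\zeta$, whatever $L$ and $d$ are. The order $\zeta$ is optimal when $L\ge\zeta$, since the two paths $\mathcal N(\pm t\zeta e_1,I)$ share the field $-x$. The floor proposed in~\cite{HH} is thus the correct information-theoretic limit on this class.

As an example, take $\eta=10^{-3}$, $L=10^4$, $\zeta=10^{-9}$ and $d$ large. The field determines the target to total variation $2\times10^{-9}$. Every sampler with $e^{cd}$ queries has worst-case error above $0.9999$.

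\subsection{The Hard Instance}

We place narrow Gaussian bumps at exponentially many nearly orthogonal points and join them by tubes of small mass. The points are secretly divided into $\ell$ equal blocks. The tubes form an expander inside each block and link consecutive blocks. The model gives all blocks equal weight at all times. The target gives block $b$ a weight $p_b\propto e^{-U_b}$.

With suitable tube weights, $\epsilon^2/\Delta$ is essentially $\Var_p(U)$, the heat capacity of the hidden block variable. We choose energies for which the heat capacity stays near $\eta^2$, and cool the target. Cooling lowers the entropy at a rate equal to $\sqrt{\Var_p(U)}$ times the Fisher--Rao speed. The target therefore retreats to a fraction of about $e^{-\eta L}$ of the blocks, and the model does not follow.

A query reveals only the tubes at a bounded number of points. The graph is a random lift~\cite{AL}, and locally it looks the same in every block. Finding a surviving block is then a problem akin to expansion testing, whose hardness is due to Goldreich and Ron~\cite{GR} classically and to Ambainis, Childs and Liu~\cite{ACL} quantumly. We adapt the polynomial method of the latter.

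\subsection{Discussion}

Theorem~\ref{thm:lower} does not contradict \eqref{eq:HH}. It shows that the dependence of \eqref{eq:HH} on the model cannot be removed, even by changing the algorithm. A guarantee better than \eqref{eq:minimax} needs more information about the model, a stronger norm on the error, or more structure in the path.

The result has two restrictions. First, $\eta$, $L$ and $\zeta$ are fixed as $d$ grows, and we do not estimate $d_0$. Second, the path is part of the construction. On the noising path the score also supplies the transport velocity, and better bounds hold~\cite{GMRR}. We leave open whether a similar gap occurs there, or on log-concave paths.

\clearpage
\onecolumngrid
\appendix

\section*{Overview of Supplementary Material}

Appendix~\ref{app:prelim} states the standard facts that we use. Appendix~\ref{app:proofs} builds the hard instance in three steps: the block weights (\ref{sec:profile}), the hidden graph (\ref{sec:lift}), and the densities (\ref{sec:embed}). It then proves Theorem~\ref{thm:lower}, Proposition~\ref{prop:upper} and Theorem~\ref{thm:ident}, in that order.

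\section{Technical Preliminaries}\label{app:prelim}

\begin{enumerate}[label=(F\arabic*)]
\item \emph{Poincar\'e constants.} Let $C_P(\nu)$ be the least constant with $\Var_\nu f\le C_P(\nu)\int|\nabla f|^2d\nu$ for all bounded smooth $f$ with bounded gradient, so that $\Delta_t=1/C_P(\rho_t)$. The law of total variance gives $C_P(\nu*\mathcal N(0,\sigma^2I))\le C_P(\nu)+\sigma^2$, also for singular $\nu$.

\item \emph{Tweedie's formulas.} Let $X=Y+W$, with $W\sim\mathcal N(0,I)$ independent of $Y$ and $|Y|\le d$. The score of $X$ satisfies $S(x)=-x+\E[Y|X=x]$ and $\nabla S(x)=-I+\operatorname{Cov}(Y|X=x)$. This covariance has trace at most $d^2$, so $S$ is $d^2$-Lipschitz. Also $\E|S(X)|^2\le d$.

\item \emph{Matrix Hoeffding inequality}~\cite{Tropp}. If $X_1,\dots,X_d$ are independent symmetric $m\times m$ matrices with $\E X_j=0$ and $\|X_j\|\le1$, then $\Pr[\lambda_{\max}(\sum_jX_j)\ge d/2]\le me^{-d/32}$.

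\item \emph{Markov's inequality.} If a real polynomial of degree at most $k$ is bounded in absolute value by $M$ on an interval of length $R$, then its derivative is bounded there by $2k^2M/R$.

\item \emph{Superposition principle}~\cite{Trev}. Let $(\mu_\tau)_{\tau\le T}$ be a weakly continuous curve of probability measures solving $\partial_\tau\mu=\nabla^2\mu-\nabla\cdot(b\mu)$ in distributions, with $\int_0^T\!\int|b_\tau|\,d\mu_\tau d\tau<\infty$. Then $dX_\tau=b_\tau(X_\tau)d\tau+\sqrt2\,dW_\tau$ has a weak solution with $X_\tau\sim\mu_\tau$ for all $\tau$.

\item \emph{F\"ollmer's entropy inequality}~\cite{Leh}. If $W$ is a Brownian motion for a filtration and $u$ is progressively measurable, then the law of $\sqrt2W+\int_0^{\cdot}u_\tau d\tau$ on $[0,T]$ has relative entropy at most $\frac14\E\int_0^T|u_\tau|^2d\tau$ with respect to the law of $\sqrt2W$.
\end{enumerate}
We write $[n]=\{1,\dots,n\}$ and $(n)_v=n(n-1)\cdots(n-v+1)$.

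\section{Proofs of Main Results}\label{app:proofs}

\subsection{The Block Weights}\label{sec:profile}

\begin{lemma}[Cooling at small heat capacity]\label{lem:profile}
Let $0<\zeta\le\eta<1/2$ and $L>8$, and put $\alpha_*=e^{-\eta(L-7.5)}$. There are integers $1\le a<\ell$ with $a/\ell\le\alpha_*$, and a continuous, piecewise $C^1$ path, on a compact interval, of probability vectors $p_1\ge\dots\ge p_\ell>0$ and numbers $k_1,\dots,k_{\ell-1}>0$, with the following properties.
\begin{enumerate}[label=(\alph*),itemsep=0pt]
\item At the start $p$ is uniform. At the end $\sum_{b>a}p_b<\zeta$.
\item The Fisher--Rao length $\int(\sum_b\dot p_b^2/p_b)^{1/2}$ is less than $L-\pi$.
\item At every point of the path, $\Var_pf\le\sum_{b<\ell}k_b(f_{b+1}-f_b)^2$ for all $f\in\R^\ell$.
\item The quantity $\mathcal E=\sum_{b<\ell}k_b\frac{p_b}{p_{b+1}}\log^2\frac{p_b}{p_{b+1}}$ has maximum less than $\eta^2$ and final value less than $\zeta^2$.
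\end{enumerate}
\end{lemma}

\begin{proof}
We first treat the densities proportional to $e^{-U}$ on $y\in[0,1]$, where $U=\lambda y^s$. For $\lambda>0$, the variable $U$ has density proportional to $U^{1/s-1}e^{-U}$ on $(0,\lambda]$. Let $B$ be $\lambda$ times the value of this density at $\lambda$. Integration by parts gives $\E U=1/s-B$ and $\E U^2=(1+1/s)\E U-\lambda B$. Hence
\begin{equation}\label{eq:heat}
\Var U=\E U-B(\lambda-\E U)\le\E U\le1/s .
\end{equation}
Choose $\eta'<\eta$ and $\alpha<\alpha_*$ with $\log(1/\alpha)/\eta'<L-7.4$, and let $s_0=1/\eta'^2$. The path has two legs. On each, the speed is the standard deviation of the derivative of $U$ along the leg.

On the first leg $s=s_0$, and $\lambda$ increases from $0$ to $\alpha^{-s_0}$. The speed is the standard deviation of $y^{s_0}$. By \eqref{eq:heat} it is at most $\eta'/\lambda$. The density is nonincreasing in $y$, so the speed is also at most $(\int_0^1y^{2s_0}dy)^{1/2}\le\eta'$. This leg has length at most $\eta'+\log(1/\alpha)/\eta'$.

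On the second leg $\lambda=\alpha^{-s}\ge1$, and $s$ increases from $s_0$ to some $s_1$. Now $\partial_sU=s^{-1}U\log U$. Using $\log^2U\le4e^{-2}U$ for $U\ge1$,
\[
\E(U\log U)^2\le\frac{\int_0^1U\log^2U\,dU+4e^{-2}\int_0^\infty U^3e^{-U}dU}{e^{-1}\int_0^1U^{1/s-1}dU}
=\frac{e\,(1/4+24e^{-2})}{s}\le\frac{4e}{s}.
\]
This leg has length at most $\sqrt{4e}\int_{s_0}^\infty s^{-3/2}ds\le7\eta'$. The total length is less than $8\eta'+L-7.4<L-\pi$. As $s_1\to\infty$, the final density tends to the uniform density on $[0,\alpha]$. Fix $s_1>\max(s_0,\zeta^{-2})$ so large that $(\alpha,1]$ has final mass less than $\zeta$.

Now discretize. Put $V_b=(b/\ell)^s$, $U_b=\lambda V_b$, $p_b\propto e^{-U_b}$, $a=\lceil\alpha\ell\rceil$, and
\[
k_b=\frac1{V_{b+1}-V_b}\sum_{i\le b<j}p_ip_j(V_j-V_i)>0 .
\]
Property (c) is a variance bound of Cacoullos type~\cite{Cac}. By Cauchy--Schwarz,
\[
\Var_pf=\sum_{i<j}p_ip_j(f_j-f_i)^2\le\sum_{i<j}p_ip_j(V_j-V_i)\sum_{i\le b<j}\frac{(f_{b+1}-f_b)^2}{V_{b+1}-V_b}=\sum_bk_b(f_{b+1}-f_b)^2 .
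\]
Equality holds for $f=U$, so $\mathcal E\le\exp(\max_b(U_{b+1}-U_b))\Var_pU$. The function $U$ and its derivative along each leg are jointly continuous in $y$ and the path parameter, which range over compact sets. As $\ell\to\infty$, the exponential factor therefore tends uniformly to $1$. The variances, the speeds and the final tail mass converge uniformly to their continuum values. Every sufficiently large $\ell$ works.
\end{proof}

\subsection{Random Lifts Hide Their Blocks}\label{sec:lift}

Let $(\bar\pi_j)_{j\in J}$ be finitely many permutations of $[\ell]$, and let $n=\ell m$. A \emph{random $m$-lift} consists of a uniformly random ordered partition of $[n]$ into blocks $B_1,\dots,B_\ell$ of size $m$, together with permutations $\pi_j$ of $[n]$ whose restrictions $B_b\to B_{\bar\pi_j(b)}$ are independent uniform bijections.

\begin{lemma}\label{lem:lift}
Let $\mathcal A\subset[\ell]$. A quantum algorithm making $q\ge1$ queries to the $\pi_j^{\pm1}$ of a random $m$-lift outputs a point of $\bigcup_{b\in\mathcal A}B_b$ with probability at most $|\mathcal A|/\ell+C_0q^4/\sqrt m$, where $C_0$ is an absolute constant.
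\end{lemma}

The proof uses the polynomial method~\cite{BBCMW}, with two parameters as in~\cite{AS,ACL}. We interpolate in the number of disjoint copies of the lift and evaluate at zero copies.

\begin{proof}
Write $\alpha=|\mathcal A|/\ell$, and call a vertex \emph{marked} if its block index is in $\mathcal A$.

\emph{Step 1: a family of inputs.} Call a pair of positive integers $(r,N)$ \emph{valid} if $N\le n$ and $m'=N/(r\ell)$ is an integer with $m'\ge2q$. For a valid pair, take the disjoint union of $r$ independent $m'$-lifts, and name its $N$ vertices by a uniformly random injection into $[n]$. A query at an unused name returns a blank. Let $P(r,N)$ be the probability that the algorithm outputs the name of a marked vertex. We must bound $P(1,n)$.

Let $x_{juv}$ be the indicator of $\pi_j(u)=v$. The entries of a forward or inverse query operator are affine in these variables. Each output probability is thus a real multilinear polynomial in them of degree at most $2q$.

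A \emph{pattern} $\Gamma$ is a finite directed graph with edges labelled by $J$, in which one vertex may be designated as the root. Loops are allowed, and identical labelled edges are merged. Let $I(\Gamma)$ be the expected number of injective label-preserving homomorphisms from $\Gamma$ to the random graph that send the root, if there is one, to a marked vertex. A monomial and an output name define a rooted pattern with at most $2q$ edges and $v\le4q+1$ vertices. The expectation of the monomial times the indicator that the name is marked equals $I(\Gamma)/(n)_v$. So $P$ is a linear combination of such $I(\Gamma)$, with coefficients independent of $r$, $N$ and $\mathcal A$.

\emph{Step 2: removing trees.} Call a nonempty pattern \emph{dense} if it has at least as many edges as vertices. Put $\alpha_\Gamma=\alpha$ if $\Gamma$ is rooted, and $\alpha_\Gamma=1$ otherwise. We claim that, for $\Gamma$ with $v$ vertices and at most $2q$ edges,
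\begin{equation}\label{eq:trees}
I(\Gamma)=\alpha_\Gamma\,h_\Gamma(N)+\sum_{\Gamma'}h_{\Gamma\Gamma'}(N)\,I(\Gamma').
\end{equation}
Here $\Gamma'$ ranges over dense patterns with at most $2q$ edges. The $h$ are polynomials of degree at most $v$ that do not depend on $r$, and $h_\Gamma$ does not depend on $\mathcal A$.

We use induction on $v$. The claim is trivial if $\Gamma$ is empty or dense. Otherwise some component is a tree, and one of three cases occurs.
\begin{itemize}[itemsep=0pt]
\item A non-root vertex $y$ is isolated. Then $I(\Gamma)=(N-v+1)I(\Gamma-y)$.
\item A non-root vertex $y$ has degree one. Since the $\pi_j$ are bijections, each embedding of $\Gamma-y$ extends uniquely to a homomorphism of $\Gamma$. Subtracting the non-injective extensions gives $I(\Gamma)=I(\Gamma-y)-\sum_{y'\ne y}I(\Gamma_{y=y'})$, where $\Gamma_{y=y'}$ identifies $y$ with $y'$.
\item The root $o$ is isolated. Then $I(\Gamma)=\alpha N\,I(\Gamma-o)-\sum_{y\ne o}I(\Gamma_{o=y})$, where $\Gamma-o$ has no root.
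\end{itemize}
All patterns on the right have $v-1$ vertices, and \eqref{eq:trees} follows.

\emph{Step 3: dense patterns.} Let $\Gamma'$ be dense, with $v$ vertices and $e$ edges, so $1\le v\le e\le2q$. If two edges with the same label share a tail or a head, then $I(\Gamma')=0$. Otherwise, assign each vertex to one of the $r\ell$ blocks, consistently with the edges and the root. Suppose block $\phi$ receives $v_\phi$ vertices and the tails of $e_{\phi j}$ edges with label $j$. With $\varepsilon=1/m'=r\ell/N$, this assignment contributes
\[
\frac{\prod_\phi(m')_{v_\phi}}{\prod_{\phi,j}(m')_{e_{\phi j}}}
=\varepsilon^{e-v}\,\frac{\prod_\phi\prod_{i<v_\phi}(1-i\varepsilon)}{\prod_{\phi,j}\prod_{i<e_{\phi j}}(1-i\varepsilon)} .
\]
Let $Q(\varepsilon)=\prod_{i=1}^{2q-1}(1-i\varepsilon)^{2q}$. Since $e\ge v$, the contribution times $Q$ is a polynomial in $\varepsilon$, of degree at most $4q^2$. Group the assignments by the block indices of the vertices and by the partition of the vertices according to their copy. A group with $i$ parts contains $(r)_i$ assignments with equal contributions, where $1\le i\le2q$. The factor $(r)_i$ vanishes at $r=0$.

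Consequently there is a polynomial $\Phi(r,N)$ of total degree at most $k=11q^2$ such that
\[
\Phi(r,N)=(N/n)^{4q^2}\,Q(r\ell/N)\,P(r,N)\in[0,1]\quad\text{at valid pairs},\qquad\Phi(0,n)=\alpha H,
\]
where the number $H$ does not depend on $\mathcal A$.

\emph{Step 4: interpolation.} Let $R=\lfloor\sqrt m\rfloor$. We may assume $R\ge12k^2$, since otherwise the lemma is trivial for large $C_0$. Let $M$ be the maximum of $|\Phi|$ on $[0,R]\times[n/2,n]$. Every pair of positive integers in this rectangle with $r\ell\mid N$ is valid, because $m'\ge R/2$. Each point of the rectangle is within $1$ in $r$, and within $R\ell$ in $N$, of such a pair. By (F4),
\[
M\le1+\frac{2k^2M}{R}+\frac{4k^2M}{n}R\ell\le1+\frac{6k^2M}R\le1+\frac M2 .
\]
So $M\le2$, and (F4) gives $|\Phi(1,n)-\alpha H|\le4k^2/R$. Applying this with $\mathcal A=[\ell]$ shows $H\le1+4k^2/R$. For general $\mathcal A$ we conclude that
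\[
P(1,n)\le\Phi(1,n)+1-Q(1/m)\le\alpha+8k^2/R+4q^3/m.\qedhere
\]
\end{proof}

\subsection{From the Graph to Densities}\label{sec:embed}

Fix the path of Lemma~\ref{lem:profile} and a small $\beta\in(0,1)$, to be chosen later. Constants $C$ may depend on that path, but not on $\beta$, $d$, $t$ or the graph. Terms $o(1)$ tend to zero as $d\to\infty$, uniformly in $t$ and the graph. We use smoothing width $\sigma=1/d$, and rescale to width $1$ at the end. Put
\[
r_0=d^{-1/4},\qquad\xi=e^{-r_0^2/2\sigma^2}=e^{-d^{3/2}/2},\qquad m=\lceil e^{10cd}\rceil,\qquad n=\ell m .
\]

\emph{The graph.} Let $J=[\ell-1]\sqcup J'$ with $|J'|=d$. For $j\in[\ell-1]$, let $\bar\pi_j$ be the transposition of $j$ and $j+1$, and set $c_j=k_j/(2p_{j+1})$. For $j\in J'$, let $\bar\pi_j$ be the identity, and set $c_j=1/d$. Thus $\sum_jc_j\le C$. The weight $c_j$ depends on the label and the time only, so it will not reveal the block of a vertex.

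Draw a random $m$-lift. Call it \emph{expanding} if
\begin{equation}\label{eq:expand}
\Var_{B_b}f\le\frac1{dm}\sum_{j\in J'}\sum_{u\in B_b}\big(f(\pi_ju)-f(u)\big)^2\qquad\text{for all $b$ and all }f:B_b\to\R,
\end{equation}
where the variance is under the uniform law. Let $P_j$ be the permutation matrix of $\pi_j$ on $B_b$, and let $\Pi$ project onto constants. Inequality \eqref{eq:expand} holds when the average over $J'$ of $(P_j+P_j^{\mathsf T})/2-\Pi$ has top eigenvalue at most $1/2$. By (F3), the lift is expanding with probability at least $1-ne^{-d/32}=1-o(1)$.

\emph{The geometry.} Let $z_0=0$. Fix unit vectors $z_1,\dots,z_n\in\R^d$, not depending on the lift, with $|\langle z_u,z_v\rangle|\le1/100$ for $u\ne v$. They exist because normalized random sign vectors fail with probability at most $n^2e^{-d/20000}=o(1)$. The Gram matrix of any four of them has eigenvalues at least $1/4$, so
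\begin{equation}\label{eq:gram}
\Big|\sum_{u\ge1}\lambda_uz_u\Big|\ge\tfrac12\max_u|\lambda_u|\qquad\text{if at most four $\lambda_u$ are nonzero.}
\end{equation}
Let $\omega_{uv}$ be $|z_u-z_v|^2$ times the uniform probability measure on the segment $[z_u,z_v]$. Its mass is at most $4$. By Cauchy--Schwarz,
\begin{equation}\label{eq:segment}
\big(f(z)-f(z_u)\big)^2\le\int|\nabla f|^2d\omega_{uv}\qquad\text{for all }z\in[z_u,z_v].
\end{equation}

\emph{The measures.} The path has an opening stage followed by a main stage. In the main stage $(p,k)$ runs through the path of Lemma~\ref{lem:profile}, and
\begin{equation}\label{eq:measures}
\nu^\theta=\frac1n\sum_{u\in[n]}\Big(\delta_{z_u}+\beta\sum_{j\in J}c_j\,\omega_{u,\pi_j(u)}\Big),\qquad\nu=w\,\nu^\theta .
\end{equation}
The weight $w$ equals $\ell p_b$ at the vertices of $B_b$ and on segments joining two vertices of $B_b$. Any other segment joins some $B_b$ to $B_{b+1}$, and we call it \emph{crossing}. Parametrize it affinely by $[0,1]$, and call the part $[10r_0,1-10r_0]$ its \emph{ramp}. On a crossing segment, $w$ is continuous, is constant on each side of the ramp, and has affine logarithm on the ramp. Thus $1/C\le w\le C$.

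Let $\nu_*$ be the initial value of \eqref{eq:measures}, at which $w=1$. In the opening stage $\vartheta$ runs from $0$ to $\pi/2$, and
\[
\nu=\nu^\theta=\cos^2\!\vartheta\;\delta_0+\sin^2\!\vartheta\;\nu_*+\frac\beta n\cos^2\!\vartheta\,\sin^2\!\vartheta\sum_{u\in[n]}\omega_{u0} .
\]
In both stages $\nu=\nat+\ned$. The atomic part $\nat$ is a probability measure, and the part $\ned$ on the segments has mass at most $C\beta$. Let $Z\in[1,1+C\beta]$ be the mass of $\nu$. The target density is
\[
\rho=Z^{-1}\,\nu*\mathcal N(0,\sigma^2I).
\]

\emph{The learned field.} Let $g(x)=e^{-|x|^2/2\sigma^2}$. Fix a smooth $\psi:[0,\infty)\to[0,1]$ that vanishes on $[0,1]$ and equals $1$ on $[2,\infty)$. The kernel $\tilde g=g\,\psi(g/\xi)$ is smooth and supported in the ball of radius $r_0$. Define
\[
G=\nu^\theta*\tilde g+\xi e^{-|x|^2/2},\qquad S^\theta=\nabla\log G .
\]
For $|x|>2$ we have $S^\theta=-x$. The chain rule gives $|\nabla\tilde g|\le Cd^2(\tilde g+\xi)$ and $\|\mathrm{Hess}\,\tilde g\|\le Cd^4(\tilde g+\xi)$. For $|x|\le2$ we have $G\ge e^{-2}\xi$, and therefore $|\nabla G|\le Cd^2G$ and $\|\mathrm{Hess}\,G\|\le Cd^4G$. It follows that $S^\theta$ is $Cd^4$-Lipschitz and that $|S^\theta(x)|\le Cd^2+|x|$.

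\begin{lemma}[Gap]\label{lem:gap}
If the lift is expanding, then $C_P(\rho)\le1/\beta+C$ throughout both stages.
\end{lemma}

\begin{proof}
Write $\mathcal D=\int|\nabla f|^2d\ned$ and $f_u=f(z_u)$. We first show that $\Var_{\nat}f\le\mathcal D/\beta$. In the main stage, let $\bar f_b$ be the mean of $f$ on $B_b$. By \eqref{eq:expand}, Lemma~\ref{lem:profile}(c) and Jensen's inequality,
\begin{align*}
\Var_{\nat}f&=\sum_bp_b\Var_{B_b}f+\Var_p\bar f\\
&\le\sum_b\frac{p_b}{dm}\sum_{j\in J'}\sum_{u\in B_b}(f_{\pi_ju}-f_u)^2+\sum_{b<\ell}\frac{k_b}{2m}\sum_{u\in B_b\cup B_{b+1}}(f_{\pi_bu}-f_u)^2 .
\end{align*}
The measure $\omega_{u,\pi_j(u)}$ enters $\ned$ with density $\beta c_jw/n$. This equals $\beta p_b/(dm)$ for a term of the first sum, and is at least $\beta k_b/(2m)$ for a term of the second. Each pair $(u,j)$ occurs at most once, so \eqref{eq:segment} gives the claim.

In the opening stage,
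\[
\Var_{\nat}f\le\sin^2\!\vartheta\,\Var_{[n]}f+\frac1n\cos^2\!\vartheta\,\sin^2\!\vartheta\sum_{u\in[n]}(f_u-f_0)^2 .
\]
The segments of $\nu_*$ control the first term, as just shown. The segments $[z_u,z_0]$ control the second, by \eqref{eq:segment}. This proves the claim in both stages.

Now normalize $\int f\,d\nat=0$. Charge each term $\omega_{u,\pi_j(u)}$ or $\omega_{u0}$ of $\ned$ to the vertex $u$. The mass charged to $u$ is at most $C\beta\,\nat(\{z_u\})$. On a segment charged to $u$, use $f^2\le2f_u^2+2(f-f_u)^2$, then \eqref{eq:segment} and $1/C\le w\le C$. This gives
\[
\int f^2d\ned\le C\beta\Var_{\nat}f+C\mathcal D\le C\mathcal D .
\]
Hence $C_P(\nu/Z)\le1/\beta+C$, and (F1) completes the proof.
\end{proof}

\begin{lemma}[Length]\label{lem:length}
For small enough $\beta$, the two stages have a joint parametrization by $t\in[0,1]$, not depending on the lift, in which $\|\partial_t\log\rho_t\|_{L^2(\rho_t)}\le L$ for almost all $t$.
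\end{lemma}

\begin{proof}
Regard $\nu$ as a measure on the disjoint union of its atoms and labelled segments, with density $\varphi$ relative to a fixed measure. Let $\partial$ denote the derivative in the stage parameter. Then $\partial\log\rho$ is a conditional expectation of the centered variable $\partial\log(\varphi/Z)$. Since $Z\ge1$,
\[
\|\partial\log\rho\|^2_{L^2(\rho)}\le\Var_{\nu/Z}(\partial\log\varphi)\le\int(\partial\log\varphi)^2d\nu .
\]
The atoms contribute $4$ in the opening stage and $\sum_b\dot p_b^2/p_b$ in the main stage. The segments contribute at most $C\beta$. In the opening stage this is because $\sin\vartheta$ and $\sin\vartheta\cos\vartheta$ have bounded derivatives. In the main stage it is because $\partial\log c_j$ and $\partial\log w$ are bounded.

We obtain a positive upper bound on the speed that does not depend on the lift. By Lemma~\ref{lem:profile}(b), its integral is less than $L$ for small $\beta$. Parametrize proportionally to this integral.
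\end{proof}

\begin{lemma}[Score error]\label{lem:error}
We have $\|S^\theta-\nabla\log\rho\|^2_{L^2(\rho)}\le\beta\mathcal E+o(1)$, where $\mathcal E$ is taken to be $0$ in the opening stage.
\end{lemma}

\begin{proof}
Let $F=\nu*g$, so that $\nabla\log\rho=\nabla\log F$ and $\rho\le d^dF$. Write $X=Y+\sigma W\sim\rho$, with $Y\sim\nu/Z$ and $W$ an independent standard Gaussian. Let $\Omega$ be the event that $|X-Y|\le r_0$ and $F(X)\ge\sqrt\xi$. The first condition implies $|X|\le2$. Therefore, for large $d$,
\[
\Pr(\Omega^c)\le\Pr\big(|W|>d^{3/4}\big)+4^dd^d\sqrt\xi\le e^{-d}.
\]
Both scores are bounded by $Cd^2(1+|x|)$. By Cauchy--Schwarz, $\Omega^c$ contributes $o(1)$.

Fix a value $x$ that $X$ takes on $\Omega$. We replace $\nu$ and $\nu^\theta$ by measures $\nu'$ and $\nu''$ that agree with them on the ball $B(x,2r_0)$.

\emph{Case 1: the stage is the opening one, or $x$ is farther than $2r_0$ from every ramp.} Let $\nu'$ and $\nu''$ be the restrictions to the ball. We claim that they are proportional. This is clear in the opening stage. In the main stage, a support point off the ramps has $w=\ell p_b$ for some block $B_b$. As a convex combination of vertices, it has coefficient at least $1/2$ on a vertex of $B_b$, and at most $10r_0$ on any vertex outside $B_b$. By \eqref{eq:gram}, two such points belonging to different blocks are at distance at least $1/4-5r_0>4r_0$. So $w$ is constant on the ball.

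\emph{Case 2: the stage is the main one, and $x$ is within $2r_0$ of the ramp of a segment $[z_u,z_v]$ joining $B_b$ to $B_{b+1}$.} By \eqref{eq:gram}, the ramp is at distance at least $5r_0$ from every atom and every other segment. So the ball meets the support only in the interior of $[z_u,z_v]$, where $\nu^\theta$ is a constant multiple of arc length, with constant at most $C$. Let $\nu''$ be that multiple of arc length on the whole line. Let $\nu'=w\nu''$, with $w$ extended by constants.

In both cases set $F'=\nu'*g$ and $G'=\nu''*g$. Outside $B(0,2r_0)$ we have $g\le\xi\sqrt g$. On $B(0,3)$ we have $|g-\tilde g|\le2\xi$ and $|\nabla(g-\tilde g)|\le Cd^2\xi$. Hence, at $x$,
\[
|F-F'|+|G-G'|\le C\xi,\qquad|\nabla(F-F')|+|\nabla(G-G')|\le Cd^2\xi .
\]
Since $F(x)\ge\sqrt\xi$ and $w\le C$, all of $F,F',G,G'$ are at least $\sqrt\xi/C$ at $x$. Also $|\nabla\log F|$ and $|\nabla\log G|$ are at most $Cd^2$ there. It follows that
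\[
|\nabla\log(F/G)|\le|\nabla\log(F'/G')|+Cd^2\sqrt\xi\qquad\text{at }x .
\]
In Case 1 the first term on the right vanishes. In Case 2 the Gaussian factorizes, and $F'/G'$ is the convolution of $w$ with $\mathcal N(0,\sigma^2)$ along the line. Convolution preserves the inequality $|w'|\le\Lambda w$, so the first term is at most
\[
\Lambda=\frac{\log(p_b/p_{b+1})}{(1-20r_0)\,|z_u-z_v|}.
\]
Moreover, in Case 2 the point $Y\in B(x,r_0)$ lies in the interior of $[z_u,z_v]$.

There are $2m$ labelled segments joining $B_b$ to $B_{b+1}$, all with label $b$. Each has $\nu$-mass at most $\beta c_bp_b|z_u-z_v|^2/m$. The contribution of $\Omega$ is therefore at most
\[
\sum_{b<\ell}\frac{2\beta c_bp_b\log^2(p_b/p_{b+1})}{(1-20r_0)^2}+o(1)=\beta\mathcal E+o(1).\qedhere
\]
\end{proof}

\subsection{Proof of Theorem \ref{thm:lower}}

Decreasing $\zeta$ shrinks the class. Since $\alpha_*<e^{-\eta(L-8)}$, we may therefore assume that
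\begin{equation}\label{eq:slack}
\big(\sqrt{\alpha_*}+\sqrt{2\zeta}\big)^2<e^{-\eta(L-8)} .
\end{equation}

\emph{The instances belong to the class.} Let $\Delta=(1/\beta+C)^{-1}$, with $C$ from Lemma~\ref{lem:gap}. By Lemma~\ref{lem:error}, $\epsilon(t)^2/\Delta\le(1+C\beta)\mathcal E+o(1)$. The inequalities in Lemma~\ref{lem:profile}(d) are strict. So we can fix $\beta$ small enough that, for all large $d$ and every expanding lift, conditions (H2)--(H4) hold and $Z\le1+\zeta/2$.

Dilating space by the factor $d$ gives (H1). The dilation leaves $\epsilon^2/\Delta$ and the Fisher--Rao speed unchanged. It divides the gap and the Lipschitz constant of the field by $d^2$. The new gap bound is at least $d^{-3}$ for large $d$, and the new field is $O(d^2)$-Lipschitz. We continue in the undilated coordinates.

\emph{Queries are local.} The points $z_u$, the numbers $\Delta$ and $c_j$, and the time parametrization do not depend on the lift. Near $x$, the function $G$ depends on the lift only through the segments $[z_u,z_{\pi_j(u)}]$ within distance $2r_0$ of $x$. There are none if $|x|>2$. If $|x|\le2$, each of them has an endpoint in
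\[
\mathcal V(x)=\{u\in[n]:\langle x,z_u\rangle\ge0.4\}.
\]
Let $k=|\mathcal V(x)|$. Then $0.4k\le2\,|\sum_{u\in\mathcal V(x)}z_u|\le2(k+k^2/100)^{1/2}$, so $k\le33$.

Thus $S^\theta_t(x)$ and all its spatial derivatives are determined by the at most $66|J|$ values $\pi_j^{\pm1}(u)$ with $u\in\mathcal V(x)$. A quantum score query is simulated by computing and then uncomputing these values. A classical sampler becomes a randomized decision tree in them, which is a special case of a quantum algorithm. In either case the sampler is simulated with $q\le132|J|e^{cd}$ permutation queries, and $q^4/\sqrt m=o(1)$.

\emph{The sampler misses the target.} The balls $B(z_u,1/2)$, $u\in[n]$, are disjoint. Let $A$ be their union over $u\in B_1\cup\dots\cup B_a$. Convert the sampler's output into the index of the ball containing it, or into an arbitrary index if there is none. Lemma~\ref{lem:lift} gives $\E\,\mu(A)\le\alpha_*+o(1)$, where the expectation is over the lift. The lift is expanding with probability $1-o(1)$, so some expanding lift has $\mu(A)\le\alpha_*+o(1)$.

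By Lemma~\ref{lem:profile}(a), $\rho_1(A)\ge(1-\zeta)(1-o(1))/Z\ge1-2\zeta$. Cauchy--Schwarz on $A$ and on its complement gives
\[
\sqrt{\Fid(\mu,\rho_1)}\le\sqrt{\mu(A)}+\sqrt{\rho_1(A^c)}\le\sqrt{\alpha_*}+\sqrt{2\zeta}+o(1).
\]
Also $\TV(\mu,\rho_1)\ge1-2\zeta-\alpha_*-o(1)$. Both claims now follow from \eqref{eq:slack}. None of the $o(1)$ terms depends on the sampler. \hfill$\square$

\subsection{Proof of Proposition \ref{prop:upper}}

\emph{A process with the exact marginals.} For almost every $t$, the function $\partial_t\log\rho_t$ has mean zero under $\rho_t$. For $f\in C_c^\infty((0,1)\times\R^d)$, conditions (H2) and (H3) give
\[
\Big|\iint f\,\partial_t\rho_t\,dx\,dt\Big|\le\frac L{\sqrt\Delta}\Big(\iint|\nabla f|^2\rho_t\,dx\,dt\Big)^{1/2}.
\]
By the Riesz representation theorem there is a field $v$ with $\partial_t\rho_t=-\nabla\cdot(\rho_tv_t)$ and $\iint|v_t|^2\rho_t\le L^2/\Delta$. By (F2) and (F5), there is a process
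\[
dX_\tau=\big(S_{\tau/T}+T^{-1}v_{\tau/T}\big)(X_\tau)\,d\tau+\sqrt2\,dW_\tau\qquad\text{with }X_\tau\sim\rho_{\tau/T}.
\]

\emph{Comparison with the Euler scheme.} Let $h=T/K\le1$. For $\tau\in[kh,(k+1)h)$ write $t=\tau/T$ and $s=k/K$, and set
\[
u_\tau=(S_s-S_s^\theta)(X_{kh})+T^{-1}v_t(X_\tau)+\big[S_s(X_\tau)-S_s(X_{kh})\big]+(S_t-S_s)(X_\tau).
\]
Then $X_T$ is the output of the Euler scheme started at $X_0$ and driven by $\sqrt2W+\int u$ in place of $\sqrt2W$. Apply (F6) conditionally on $X_0$, followed by data processing. This gives $\KL(\rho_1\|\mu)\le\frac14\E\int_0^T|u_\tau|^2d\tau$.

We bound the four terms of $u$ in $L^2(d\!\Pr\times d\tau)$. The first has norm at most $\eta\sqrt{\Delta T}=\sqrt{\eta L}$. The second has norm at most $L/\sqrt{\Delta T}=\sqrt{\eta L}$.

For the third, note that $\Delta\le1$, by testing the Poincar\'e inequality on a linear function. The drift $b$ of $X$ therefore satisfies $\E\int_0^T|b|^2d\tau\le(\sqrt{dT}+\eta\sqrt{\Delta T})^2\le4dT$. So $X_\tau-X_{kh}$ has norm at most $2h\sqrt{dT}+\sqrt{2dhT}\le4\sqrt{dhT}$. By (F2), the third term has norm at most $4d^{5/2}\sqrt{hT}$.

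For the fourth, put $f=S_t-S_s$ and $\phi=\nabla\cdot f+f\cdot S_s$. By (F2), $|f|\le2d$, $|\nabla\cdot f|\le d^2$, and $\|S_s\|_{L^2(\rho_r)}\le3d$ for all $r$. Hence $\|\phi\|_{L^2(\rho_r)}\le7d^2$. Integration by parts and (H3) give
\[
\int|f|^2\rho_t=-\int\phi\,(\rho_t-\rho_s)\le7d^2L|t-s|\le7d^2h\,\eta\Delta\le7d^2h .
\]
So the fourth term has norm at most $3d\sqrt{hT}$. Adding the four bounds,
\[
\sqrt{\KL(\rho_1\|\mu)}\le\sqrt{\eta L}+\tfrac72d^{5/2}\sqrt{hT},
\]
and $\sqrt{hT}=T/\sqrt K$. \hfill$\square$

\subsection{Proof of Theorem \ref{thm:ident}}

We show that two gapped densities sharing an accurate field are either close or nearly singular. Continuity in $t$ then excludes the second alternative.

Fix $t$. Let $\rho,\rho'$ be the two densities, $S,S'$ their scores, and $\epsilon,\epsilon'$ the two errors of the common field. Put
\[
\bar\rho=\frac{\rho+\rho'}2,\qquad\phi=\frac{\rho-\rho'}{\rho+\rho'},\qquad D=\int\phi^2\bar\rho .
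\]
Since $\int\phi\bar\rho=0$, the means of $\phi$ under $\rho$ and $\rho'$ are $D$ and $-D$. Also $\nabla\phi=\frac12(1-\phi^2)(S-S')$ and $(1-\phi^2)\bar\rho=2\rho\rho'/(\rho+\rho')$. Averaging the two Poincar\'e inequalities gives
\[
D(1-D)=\frac{\Var_\rho\phi+\Var_{\rho'}\phi}2\le\frac1\Delta\int|\nabla\phi|^2\bar\rho\le\frac1{2\Delta}\int\frac{\rho\rho'}{\rho+\rho'}|S-S'|^2\le\frac{\epsilon^2+\epsilon'^2}{2\Delta}.
\]
The last step uses the pointwise identity
\[
\frac{\rho\rho'}{\rho+\rho'}|S-S'|^2=\min_{y\in\R^d}\big(\rho|y-S|^2+\rho'|y-S'|^2\big),
\]
with $y=S_t^\theta(x)$ as a competitor.

Hence $D_t(1-D_t)\le\eta^2<1/4$, so $D_t\ne1/2$ for all $t$. By (H3) both paths are continuous in $L^1$, and therefore $D_t=1-\int2\rho_t\rho_t'/(\rho_t+\rho_t')$ is continuous. Since $D_0=0$, we have $D_1<1/2$. The terminal bound $D_1(1-D_1)\le\zeta^2$ now gives $D_1\le2\zeta^2$. Finally, at $t=1$,
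\[
\TV(\rho_1,\rho_1')=\int|\phi|\,\bar\rho\le\sqrt{D_1},\qquad\sqrt{\Fid(\rho_1,\rho_1')}=\int\sqrt{1-\phi^2}\,\bar\rho\ge1-D_1 ,
\]
which proves both claims. \hfill$\square$

\end{document}
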